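\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\al}{\boldsymbol\alpha}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\tD}{\tilde D}
\newcommand{\tM}{\tilde M}
\newcommand{\vvv}[1]{|\!|\!|#1|\!|\!|}

\title{Sample Complexity of $l_1$-minimization Dictionary Learning:\\ the Exact Threshold for Local Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

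\begin{document}
\maketitle

\begin{abstract}
We determine, with the exact constant, how many signals make a reference dictionary with $K$ atoms locally identifiable by $l_1$-minimization. The coefficients are independent, symmetric and sub-Gaussian, and are nonzero with a fixed probability. Identifiability has a sharp threshold at $N=\gamma^*K$ signals. For every complete dictionary that satisfies the population condition of Wu and Yu with a fixed margin, we give $\gamma^*$ by a variational formula. For over-complete rotationally invariant dictionaries in dimension $d=\delta K$, including Gaussian dictionaries and random tight frames, we give $\gamma^*$ by an explicit scalar equation. It is the Donoho--Tanner equation with two changes: $\delta$ is replaced by $\delta(1-K/N)$, and a term is added that measures how far the dictionary is from a tight frame. Both theorems concern exact local minimality.
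\end{abstract}

\section{Introduction}

Dictionary learning looks for a matrix $D\in\R^{d\times K}$ in which given signals $x_1,\dots,x_N\in\R^d$ have sparse representations. Let $\mathcal D$ be the set of $d\times K$ matrices with unit columns. The $l_1$ formulation is
\begin{equation}\label{main}
\min_{D\in\mathcal D,\ A\in\R^{K\times N}}\ \|A\|_1\quad\text{subject to}\quad DA=[x_1,\dots,x_N].
\end{equation}
Minimizing over $A$ alone is basis pursuit. We write $NL_N(D)$ for its value.

For a known random dictionary, basis pursuit succeeds on one side of the Donoho--Tanner curve and fails on the other \cite{DT,Sto,ALMT}. When the dictionary is unknown, the number of signals enters as a further parameter. This paper finds the corresponding phase boundary for (\ref{main}).

\medskip\noindent\textbf{Local identifiability.}
Suppose that the signals are the columns of $D_0X$, with $X$ random and sparse. Gribonval and Schnass \cite{GS} proved that $(D_0,X)$ is a local minimum of (\ref{main}) for incoherent complete $D_0$ and $N$ of order $K\log K$. Wu and Yu \cite{WY} (WY below) found the exact condition on a complete $D_0$ when $N=\infty$, and showed that order $K\log K$ signals suffice under it. Wang, Wu and Yu \cite{WWY} extended the condition to other coefficient laws. For over-complete dictionaries of coherence $\mu$, Geng, Wang and Wright \cite{GWW} proved local minimality for $s=O(1/\mu)$ nonzeros per signal and about $K^3s$ signals. Their experiments show a sharp transition at far smaller $N$, and they name its explanation as a long-term goal. The sample sizes in these results are upper bounds. To our knowledge the threshold has not been located before.

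\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item For every complete dictionary satisfying the WY condition with a fixed margin, the threshold is $N=\gamma^*(D_0)K$, with $\gamma^*(D_0)$ given by (\ref{gstar}). The dictionary is deterministic, and it need not be incoherent or well conditioned (Theorem \ref{T1}).
\item For over-complete rotationally invariant dictionaries, the threshold is
\[
\Psi\Big(p,\ \frac dK\Big(1-\frac KN\Big)\Big)=\omega^2\kappa^2 .
\]
Here $\Psi$ is explicit, $p$ is the density of the coefficients, $\omega$ is their normalized first absolute moment, and $\kappa$ measures the spread of the spectrum of the dictionary (Theorem \ref{T2}).
\item The over-complete problem couples all rows and all columns of a $K\times N$ matrix. To solve it we develop a Gaussian limit model for such matrices and a null space inequality for the tangent space of (\ref{main}).
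\end{itemize}

\noindent\textbf{Other related works.}
Local recovery with noise or with other criteria is studied in \cite{GJB,Sch}. Global identifiability is known for criteria involving the volume of the dictionary \cite{HH,SH}. Proportional asymptotics of Bayesian matrix factorization have been studied by methods of statistical physics \cite{KKMSZ,MKMZ}. None of these works gives the threshold of (\ref{main}).

Our proofs borrow several ideas. The Lindeberg argument for optimal values follows \cite{KM,HS}. The limit model is a two-rooted version of the diagram expansions in \cite{Jan,BLM,JP}, and our fixed point map is modeled on orthogonal approximate message passing \cite{MP}. The null space inequality is a real analogue of product expansion for codes \cite{KP}. One step in it extends to linear sparsity a type of estimate that \cite{DSBN} studied for much sparser matrices.

Section \ref{s2} gives the assumptions. Sections \ref{s3} and \ref{s4} treat complete and over-complete dictionaries. All proofs are in the Appendix.

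\section{Preliminaries}\label{s2}
\subsection{Notations}
Rows, columns and submatrices are written $A[k,]$, $A[,i]$ and $A[J,I]$. The index $-k$ omits $k$. For a set $S$ of positions, $A_S$ agrees with $A$ on $S$ and is zero elsewhere. The norms $\|A\|_1$, $\|A\|_F$ and $\|A\|$ are the entrywise $l_1$, Frobenius and operator norms. For vectors and random variables, $\|\cdot\|$ is the $l_2$ or $L^2$ norm. The letter $g$ denotes a standard Gaussian variable, $\varphi$ its density, and $\Lambda$ a diagonal matrix. Constants $c,C>0$ do not depend on $K$. ``With high probability'' (w.h.p.) means with probability tending to one as $K\to\infty$. Limits of random quantities are in probability.

\subsection{Basic assumptions}
\begin{definition}[Local identifiability]
We call $D_0$ \emph{locally identifiable} if $(D_0,X)$ is a strict local minimum of (\ref{main}). We say that local identifiability \emph{fails} if $(D_0,X)$ is not a local minimum at all.
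\end{definition}
This is the formulation of \cite{GS,GWW}. By convexity in $A$ and compactness, local identifiability means that $D_0$ is a strict local minimum of $L_N$ and that $X$ is the unique basis pursuit solution at $D_0$. The second requirement is automatic for a complete dictionary.

\medskip\noindent\textbf{Assumption I} (Signal generation).
\emph{The entries of $X\in\R^{K\times N}$ are independent of $D_0$. They are i.i.d.\ copies of a fixed symmetric sub-Gaussian variable $\alpha$ with $\E\alpha^2=1$ and $\PP(\alpha\ne0)=p\in(0,1)$. Moreover $N/K\to\gamma\in(1,\infty)$.}

\medskip
Put $q=1-p$ and $\omega=\E|\alpha|$. The Bernoulli($p$)-Gaussian model, after rescaling, has $\omega^2=2p/\pi$. The next assumption is used only for over-complete dictionaries.

\medskip\noindent\textbf{Assumption II} (Over-complete dictionaries).
\emph{We have $d/K\to\delta\in(0,1)$, and $D_0$ is obtained by normalizing the columns of a random matrix $\tD$ of rank $d$. The law of $\tD$ is invariant under right multiplication by orthogonal matrices, and $\|\tD\|\le C$ w.h.p. The spectral distribution of $\tD\tD^T$ converges to a fixed law with mean $1/\delta$ and variance $\kappa^2/\delta^2$.}

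\medskip
The mean only fixes the scale. Independent atoms uniform on the sphere (a Gaussian dictionary) give $\kappa^2=\delta$. A uniformly random tight frame $\tD$ gives $\kappa=0$.

\begin{definition}\label{defPsi}
For $\rho\in(p,1)$, let $\tau_\rho$ solve $p+q\,\PP(|g|>\tau_\rho)=\rho$, and set
\[
\Psi(p,\rho)=(1-\rho)\Big(\frac{2q\,\varphi(\tau_\rho)}{\tau_\rho}-\rho\Big).
\]
For $\rho\le p$, set $\tau_\rho=\infty$ and $\Psi(p,\rho)=-p(1-\rho)$.
\end{definition}
By Lemma \ref{Lpsi}, $\Psi$ is continuous and strictly increasing in $\rho$, with limit $2q^2/\pi$ at $\rho=1$. Let $\rho^*$ be the root of $\Psi(p,\rho^*)=\omega^2\kappa^2$, with $\rho^*=1$ if there is none. The equation $\Psi(p,\delta)=0$ is the Donoho--Tanner curve, in the form given in \cite{Sto}.

\section{Analysis of complete dictionaries}\label{s3}

Let $D_0$ be a deterministic invertible matrix in $\mathcal D$, and put $M_0=D_0^TD_0$. Let $\al$ be a vector of i.i.d.\ copies of $\alpha$, and define $\vvv w=\E|w^T\al|/\omega$. In the Bernoulli-Gaussian model this is the norm of WY, whose population condition is $\max_j\vvv{M_0[-j,j]}^*<1-p$. The star denotes the dual norm.

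\begin{definition}
Let $g$ be independent of $\al\in\R^K$. A \emph{certificate for atom $j$} is a random variable $z=z(\al,g)$ such that
\[
|z|\le1,\qquad z=\sgn\al[j]\ \text{ if }\al[j]\neq0,\qquad \E[z\al]=\omega M_0[,j].
\]
Define
\begin{equation}\label{gstar}
\gamma^*(D_0)=\max_j\ \inf\Big\{\frac{\E z^2}{(\E gz)^2}:\ z\text{ is a certificate for atom }j\Big\}.
\end{equation}
\end{definition}
By duality, a certificate exists exactly when $\vvv{M_0[-j,j]}^*\le1-p$. The population condition therefore asks whether a certificate exists. The sample size depends on how strongly a certificate can also correlate with independent noise.

\begin{theorem}[Sample threshold for complete dictionaries]\label{T1}
Let Assumption I hold, and suppose that $\max_j\vvv{M_0[-j,j]}^*\le1-p-\epsilon$ for a fixed $\epsilon>0$. Then $1/q\le\gamma^*(D_0)\le\pi/(2\epsilon^2)$, and:
\begin{enumerate}
\item If $\gamma>\limsup\gamma^*(D_0)$, then $D_0$ is locally identifiable w.h.p.
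\item If $\gamma<\liminf\gamma^*(D_0)$, then local identifiability fails w.h.p.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof sketch.}
The optimality condition splits into one convex feasibility problem for each atom $j$. We keep the few rows of $X$ whose atoms are strongly correlated with atom $j$. The other rows can be replaced by Gaussian rows, and a Gaussian comparison theorem then produces the variable $g$.

\begin{example}[Incoherent dictionaries]\label{ex1}
In Theorem \ref{T1}, suppose that the coherence tends to zero and that $\max_j\|M_0[-j,j]\|\to\kappa$. Then $\gamma^*(D_0)\to1/(1-\rho^*)$. For an orthogonal dictionary, $1-1/\gamma^*$ is the Donoho--Tanner undersampling ratio. For instance, $\gamma^*=2$ at $p\approx0.193$. In the Bernoulli-Gaussian model the limit diverges as $\kappa\sqrt p\uparrow1-p$. This agrees with the WY boundary for constant inner-product dictionaries.
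\end{example}

\begin{example}[One correlated pair]
Let $M_0[1,2]=\mu$ with $|\mu|<q$, and let all other pairs be orthogonal. A certificate for atom $1$ takes the value $(\mu/q)\sgn\al[2]$ when $\al[1]=0\ne\al[2]$, and the value $\sgn g$ when both vanish. Treating the other atoms similarly gives $\gamma^*(D_0)\le\pi/(2q^4)$. Here the threshold stays bounded up to the population boundary $|\mu|=1-p$.
\end{example}

\noindent\textbf{Comparison with WY.}
For fixed $p$ and margin, Theorem \ref{T1} removes the logarithm from the WY sample size, identifies the constant and proves a matching lower bound. The WY bounds are non-asymptotic and allow $p\to0$, which ours do not.

\section{Analysis of over-complete dictionaries}\label{s4}

Define $\gamma^*=\delta/(\delta-\rho^*)$ if $\rho^*<\delta$, and $\gamma^*=\infty$ otherwise.

\begin{theorem}[Sample threshold for over-complete dictionaries]\label{T2}
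Let Assumptions I and II hold, and put $\rho=\delta(1-1/\gamma)$.
\begin{enumerate}
\item If $\Psi(p,\rho)>\omega^2\kappa^2$, that is, if $\gamma>\gamma^*$, then $D_0$ is locally identifiable w.h.p.
\item If $\Psi(p,\rho)<\omega^2\kappa^2$, that is, if $\gamma<\gamma^*$, then local identifiability fails w.h.p.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{C1}
If $\Psi(p,\delta)>0$ and $\gamma<\gamma^*$, then w.h.p.\ basis pursuit with $D_0$ recovers every column of $X$, but $D_0$ is not a local minimum of $L_N$.
\end{corollary}

\noindent\textbf{Proof sketch.}
Local minimality asks for a subgradient of $\|X\|_1$ that satisfies one linear system along its rows and another along its columns. In a limit model, matrices become random variables and the constraints become a projection $\Pi$. A contraction argument gives a strictly feasible subgradient if $\gamma>\gamma^*$, and a descent direction if $\gamma<\gamma^*$. The descent direction transfers directly to finite $K$. The subgradient transfers only approximately. Lemma \ref{Lnsp} shows that its slack absorbs the error in every tangent direction.

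\medskip\noindent\textbf{The roles of sample size and tightness.}
The data consist of $dN$ numbers, and the dictionary has about $dK$ parameters. The ratio $\rho\approx(dN-dK)/(KN)$ counts the equations left for each coefficient. For a tight frame, the theorem says that learning the dictionary costs exactly these $dK$ equations. For any other spectrum there is the additional cost $\omega^2\kappa^2$. Setting $\delta=1$ in the formula gives back Example \ref{ex1}.

\begin{example}[Twice over-complete dictionaries]
Take $\delta=1/2$ and Bernoulli($0.1$)-Gaussian coefficients. The threshold is $N\approx2.92K$ for a random tight frame and $N\approx4.45K$ for a Gaussian dictionary. Counting parameters gives only $N\ge1.25K$.
\end{example}

\section{Conclusions and future work}
At linear sparsity, local identifiability under $l_1$-minimization has a sharp threshold at a linear number of signals, and we have computed it. Three questions are not settled here. The first is whether global minimality has the same threshold for the dictionaries of Theorem \ref{T2}. The second is whether that theorem extends to deterministic incoherent frames. The third is the behavior at $\gamma=\gamma^*$ and for $p$ tending to zero with $K$.

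\appendix
\section{Appendix}

Let $\Omega$ be the support of $X$. Let $\Omega_k$ and $S_i$ be the supports of row $k$ and column $i$. For $a\in[0,1]$, put
\[
\cF_a=\{Z\in\R^{K\times N}:\ Z=\sgn X\text{ on }\Omega,\ |Z|\le a\text{ off }\Omega\}.
\]
Write $D_0=\tD\Xi^{-1}$, where $\Xi$ is the diagonal matrix of column norms, and put $\tM=\tD^T\tD$. In the complete case take $\Xi=\Id$. Let $P$ and $Q$ be the orthogonal projections onto the row space of $\tD$ and onto $\ker X\subset\R^N$. Define
\[
\cW=\{W:PWQ=0\},\qquad \Gamma=\operatorname{diag}\big(\|X[k,]\|_1/\Xi[k,k]\big),\qquad Y=\tM\Gamma(XX^T)^{-1}X .
\]

\subsection{Optimality conditions and standard estimates}

\begin{lemma}\label{Lopt}
Let $X$ have rank $K$, and put $f(W)=\langle\Xi\sgn X-Y,W\rangle+\|\Xi W_{\Omega^c}\|_1$. If $f(W)<0$ for some $W\in\cW$, local identifiability fails. If $f(W)>0$ for all $W\in\cW$ not of the form $\Lambda X$, then $D_0$ is locally identifiable.
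\end{lemma}
\begin{proof}
Up to rescaling the columns, (\ref{main}) minimizes $\sum_k\|D[,k]\|\,\|A[k,]\|_1$ over $\{DA=D_0X\}$. This set is a manifold near $(\tD,\Xi^{-1}X)$, because $\tD$ has full row rank. Its tangent vectors are the pairs $(\Delta,W)$ with $W\in\cW$ and $\Delta=-\tD WX^T(XX^T)^{-1}\Xi$. The one-sided derivative of the objective along such a vector is $f(W)$. This proves the first claim.

Suppose that the point is not a strict local minimum with the column norms held fixed. A limit of normalized differences is then a nonzero tangent vector with $f(W)\le0$ and $\Delta[,k]\perp\tD[,k]$ for all $k$. If $W=\Lambda X$, then $\Delta=-\tD\Lambda\Xi$. This forces $\Lambda=0$, a contradiction.
\end{proof}

We have $f(W+\Lambda X)=f(W)$ and $f(W)=\max_{Z\in\cF_1}\langle\Xi Z-Y,W\rangle$. For $Z\in\cF_a$,
\begin{equation}\label{slack}
f(W)\ge\langle\Xi Z-Y,W\rangle+(1-a)\|\Xi W_{\Omega^c}\|_1 .
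\end{equation}

By concentration, $\|\Xi-\Id\|\to0$ and $\|\Gamma/N-\omega\Id\|\to0$. Under Assumption II, concentration on the orthogonal group also shows that the vectors $\tM[-k,k]$ have entries $o(1)$ and a common limiting norm, uniformly in $k$.

Under Assumption II we couple $\tD$ with a standard Gaussian matrix $G\in\R^{d\times K}$, independent of $X$, that has the same ordered right singular vectors. Then $P$ projects onto the row space of $G$. The ordered eigenvalues of $\tM$ are asymptotically a bounded monotone function of those of $G^TG/K$, since the limit law of the nonzero eigenvalues of the latter has no atoms. So for each $\varepsilon>0$, $\tM$ is w.h.p.\ within $\varepsilon\sqrt K$ in Frobenius norm of a fixed polynomial in $G^TG/K$.

By the Bai--Yin theorem \cite{BS}, the singular values of $X$ and $G$ lie in $[c\sqrt K,C\sqrt K]$ w.h.p. We also use the following result of \cite{LPRT}. An $n\times n'$ matrix with i.i.d.\ symmetric sub-Gaussian entries of variance one, where $n\ge(1+\varepsilon)n'$, has least singular value at least $c\sqrt n$ with probability at least $1-e^{-cn}$. Union bounds give $\theta_0>0$ such that the following hold w.h.p., for all index sets $T$ with $|T|\le\theta_0K$.
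\begin{itemize}
\item[(a)] $\|v_{T^c}\|\ge c\|v\|$ for all $v$ in the row space of $X$.
\item[(b)] If $q\gamma>1$, then $\|v_{(\Omega_k\cup T)^c}\|\ge c\|v\|$ for all $k$ and all $v$ in the row space of $X[-k,]$.
\item[(c)] If $\delta>p$, then $\|Gv\|\ge c\sqrt K\|v\|$ for all $i$ and all $v$ supported on $S_i\cup T$. Hence $\|y_{(S_i\cup T)^c}\|\ge c\|y\|$ for all $y\in\ker G$.
\item[(d)] Let $q^2\gamma>1$, and let $S,S'$ be independent Bernoulli($p$) sets of columns. With conditional probability at least $1-e^{-cK}$ given $X$, we have $\|v_{(S\cup S'\cup T)^c}\|\ge c\|v\|$ for all $T$ and all $v$ in the row space of $X$.
\end{itemize}
Deleting the $n$ largest entries of a vector $v$ leaves norm at most $\|v\|_1/\sqrt n$. So after halving $\theta_0$, the restricted vectors in (b) and (c) also have $l_1$ norms at least $c\sqrt K\|v\|$ and $c\sqrt K\|y\|$.

Let $\zeta_{t,a}(\alpha,g)$ equal $\sgn\alpha$ if $\alpha\neq0$, and $tg$ clipped to $[-a,a]$ otherwise. Put $r=q\,\PP(|tg|<a)$, so that $\E g\zeta_{t,a}=tr$. Define $\psi_a(t)=(tr)^2-(1-\rho)\E\zeta_{t,a}^2$.

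\begin{lemma}\label{Lpsi}
The function $\psi_a$ starts at $-p(1-\rho)$, increases while $r>1-\rho$, and decreases afterwards. We have $\Psi(p,\rho)=\max_{t\ge0}\psi_1(t)$. If $\Psi(p,\rho)>0$, then $1-\rho<q^2$.
\end{lemma}
\begin{proof}
Differentiation gives $\psi_a'(t)=2tq\,(r-1+\rho)\,\E[g^2;|tg|<a]$. For $a=1$ and $t=1/\tau$ we have $\E\zeta^2=1-r+t^2(r-2q\tau\varphi(\tau))$. Substituting $r=1-\rho$ gives $\Psi$. If $\rho\le p$, the maximum is at $t=0$. Finally, $(\E g\zeta)^2\le q^2\E[\zeta^2\mid\alpha=0]\le q^2\E\zeta^2$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

For $m\in\R^{K-1}$, let $u_k(m,a)$ be the minimum of $\|X[-k,]z/N-m\|$ over the $k$-th rows $z$ of matrices in $\cF_a$. Define
\[
U_k(m,a)^2=\min_z\ \big\|\E[z\,\al[-k]]-m\big\|^2+\big(\|z\|/\sqrt\gamma-\E gz\big)_+^2 .
\]
Here $z(\al,g)$ equals $\sgn\al[k]$ if $\al[k]\ne0$, and lies in $[-a,a]$ otherwise.

\begin{lemma}\label{Lrow}
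For deterministic vectors with $\|m_k\|\le C$, we have $\max_k|u_k(m_k,a)-U_k(m_k,a)|\to0$. If $\|m_k\|_\infty\to0$, then $U_k$ changes by $o(1)$ when $\al[-k]$ is replaced by a standard Gaussian vector. In that case it depends asymptotically on $m_k$ only through $\|m_k\|$.
\end{lemma}
\begin{proof}
\emph{Reduction to one row.} Write $\alpha$ as an odd function of a Gaussian variable, and approximate this function within $\varepsilon$ in $L^2$ by an odd Lipschitz function. The resulting matrix $X'$ has $\|X-X'\|\le C\varepsilon\sqrt K$ w.h.p. Replace $X[-k,]$ by $X'[-k,]$, and adjust $\Omega_k$ to have exactly $\lfloor pN\rfloor$ elements. W.h.p.\ this changes every $u_k$ by at most $C\varepsilon$. By symmetry, the law of the modified variable given $X[k,]$ does not depend on $X[k,]$. The variable is $O_\varepsilon(K^{-1/2})$-Lipschitz in the underlying Gaussians, so it concentrates exponentially. Thus all $u_k$ are simultaneously within $o(1)$ of their medians, and it suffices to treat one sequence $(k,m)$.

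Order the coordinates so that $|m[l]|\le C/\sqrt l$, and write $X$ for $X[-k,]$.

\emph{Gaussian replacement.} We have
\[
-u^2/2=\min_b\max_z\ \|b\|^2/2+b^T(Xz/N-m).
\]
Let $(b^{(l)},z^{(l)})$ be a saddle point for the problem without row $l$, and set $b^{(l)}[l]=0$. The full objective is $1$-strongly convex in $b$. At $b^{(l)}$ it has a subgradient of norm $|X[l,]z^{(l)}/N-m[l]|$. Since $z^{(l)}$ is bounded and independent of $X[l,]$, the minimizer satisfies w.h.p.
\[
\|b\|\le C,\qquad |b[l]|\le r_l:=|m[l]|+K^{-2/5}\quad\text{for all }l .
\]
The same holds if some rows are Gaussian. Restrict $b$ to this set. Replace the ranges of $b$ and $z/\sqrt N$ by $\varepsilon$-nets of size $e^{C_\varepsilon K}$. Replace min and max by their log-sum-exp versions at inverse temperature $\beta N$, with $\beta\ge1$. The error is at most $C\varepsilon+C_\varepsilon/\beta$. A fixed smooth test function of the smoothed value has third derivative $O(\beta^2r_l^3/N)$ in $X[l,i]$. By Lindeberg's method, making all rows $l>n$ Gaussian changes its expectation by at most
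\[
C\beta^2\sum_{l>n}r_l^3\le C\beta^2(n^{-1/2}+o(1)).
\]
So this replacement has an arbitrarily small effect when $n$ is large and fixed.

\emph{The Gaussian problem.} Rotate the Gaussian rows so that $m$ has only one nonzero coordinate among them. Then
\[
u^2=\min_z\|X_1z/N-m_1\|^2+\|G_1z/N\|^2,
\]
where $X_1$ has $n+1$ rows and $G_1$ is an independent Gaussian matrix. We use the convex Gaussian min-max theorem \cite{TOH}. For compact convex domains, continuous convex-concave $\phi$ and independent standard Gaussian vectors $\mathbf h,\mathbf g$, the probability that $\min_z\max_b\, b^TG_1z+\phi(z,b)$ leaves an interval is at most twice the probability that $\min_z\max_b\,\|z\|\mathbf h^Tb-\|b\|\mathbf g^Tz+\phi(z,b)$ does. It therefore suffices to find the limit of
\[
\min_z\ \|X_1z/N-m_1\|^2+\big(\|\mathbf h\|\|z\|/N-\mathbf g^Tz/N\big)_+^2 .
\]
Since $\|\mathbf h\|^2/N\to1/\gamma$, this is the formula for $U^2$ under an empirical law in fixed dimension, up to $o(1)$. Couple that law with the true one so that the variables are close in $L^2$ and the signs of $\al[k]$ agree with probability $1-o(1)$. Conditional expectation transfers feasible $z$ in both directions, after correcting $z$ where the signs disagree. So the value is $U^2+o(1)$, with the coordinates $l>n$ of $\al$ made Gaussian.

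\emph{Return to $\al$.} By the minimax theorem,
\[
\frac{U^2}2=\max_{b,\ t\ge0}\Big\{b^Tm-\frac{\|b\|^2+t^2}2+\min_z\big(t\|z\|/\sqrt\gamma-\E z(b^T\al[-k]+tg)\big)\Big\}.
\]
The inner minimum is concave and even in each $b[l]$, so the maximizer has $|b[l]|\le|m[l]|$. It is also $1$-Lipschitz in the law of $b^T\al[-k]$ for the Wasserstein-$1$ distance, again by conditional expectation. By the Berry--Esseen bound for that distance, making the coordinates $l>n$ Gaussian changes $U^2$ by at most $C\max_{l>n}|m[l]|$. Letting $n\to\infty$ proves the first claim. Taking $n=0$ proves the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By comparing support functions, the vectors $\E[z\,\al[-j]]/\omega$ attainable with $|z|\le a$ on $\{\al[j]=0\}$ form the $\vvv\cdot^*$-ball of radius $aq$. Hence each atom has a certificate $z_0(\al)$ bounded by $1-\epsilon/q$ on $\{\al[j]=0\}$. Adding $(\epsilon/q)\sgn g$ on that event gives $\gamma^*\le\pi/(2\epsilon^2)$. Cauchy--Schwarz gives $(\E gz)^2\le q\,\E z^2$, so $\gamma^*\ge1/q$. By Khintchine's inequality, $\vvv\cdot$ is equivalent to $\|\cdot\|$. In particular the vectors $m_j=\omega M_0[-j,j]$ are bounded.

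(1) Mix a nearly optimal certificate, chosen with $\E gz>0$, with a small fixed proportion of $z_0$. Since $\E z^2\ge p$, this gives a fixed $a<1$ with $U_j(m_j,a)=0$ for all $j$. Let $Z\in\cF_a$ have as rows the minimizers defining $u_j$. Every $W\in\cW$ is $\Lambda X+BX$, where $B$ has zero diagonal. By Lemma \ref{Lrow}, (\ref{slack}) and (b),
\[
f(W)\ge\langle ZX^T-M_0\Gamma,B\rangle+(1-a)\|(BX)_{\Omega^c}\|_1\ge(c-o(1))N\sum_j\|B[j,]\| .
\]
Now apply Lemma \ref{Lopt}.

(2) Let $j$ attain the maximum in (\ref{gstar}). Suppose that $U_j(m_j,1)\to0$ along a subsequence, with minimizers $z$. Put $e=m_j-\E[z\,\al[-j]]$, and choose $\theta\to0$ with $\|e\|/\theta\to0$. By the margin, some admissible $z_1(\al)$ has $\E[z_1\al[-j]]=m_j+(1-\theta)e/\theta$. Then $(1-\theta)z+\theta z_1$ is a certificate whose ratio is at most $\gamma+o(1)$, a contradiction. Hence $u_j(m_j,1)\ge c$ w.h.p. Separation gives a unit vector $b$ with $b^T(X[-j,]z/N-m_j)\le-c$ for all admissible rows $z$. The matrix $W$ whose only nonzero row is $W[j,]=b^TX[-j,]$ has $f(W)<0$.
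\end{proof}

To obtain Example \ref{ex1}, use the second claim of Lemma \ref{Lrow}. In the Gaussian version, $U=0$ means that $\E g'z=\omega\kappa$ and $\E gz\ge\|z\|/\sqrt\gamma$ for some admissible $z$, where $g'$ is a second independent Gaussian. Rotate $(g,g')$, and note that $\zeta_{t,1}$ has the least norm for a given correlation with one Gaussian. The condition becomes $\Psi(p,1-1/\gamma)\ge\omega^2\kappa^2$.

\subsection{A Gaussian limit model}

From now on Assumption II holds and $\rho=\delta(1-1/\gamma)$. Let $\boldsymbol\xi$ be an independent $K\times N$ standard Gaussian matrix.

There are three types of indices: atoms, samples and coordinates. An atom--sample pair carries the variable $(X[k,i],\boldsymbol\xi[k,i])$, a copy of $(\alpha,\xi)$. A coordinate--atom pair carries an entry of $G$. A \emph{label} is a nonconstant element of the orthonormal polynomial basis of such a variable. For $(\alpha,\xi)$ we use the product basis. The labels given by $\alpha$ and by the entry of $G$ are called \emph{linear}.

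A \emph{diagram} $H$ is a finite simple graph with typed vertices, labeled edges and two roots $u,v$. Suppose it has $n$ internal (non-root) vertices. Define $\Theta_H[k,i]$ as $K^{-n/2}$ times the sum, over injective type-preserving assignments of indices with $u\mapsto k$ and $v\mapsto i$, of the product of the labels. If no internal vertex is isolated, orthogonality gives $\E\Theta_H[k,i]^2=O(1)$.

We define two classes recursively. In both, $u$ is an atom and $v$ is a sample.
\begin{itemize}
\item A \emph{bundle} consists of finitely many strands, possibly none, glued at their roots, together with an optional labeled edge $uv$.
\item A \emph{strand} is a nonempty bundle with two tails attached. The tail at $u$ is an atom--coordinate path and the tail at $v$ is a sample--atom path. Both have even length and linear labels, and at least one has positive length. Their free ends are the new roots.
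\end{itemize}
By induction, the internal vertices of a strand form a connected graph adjacent to both roots. A \emph{core} is a nonempty bundle that is neither a single strand nor the single linear edge.

Take independent centered Gaussian variables $g_H$, one for each isomorphism class of strands, independent of $(\alpha,\xi)$. The variance of $g_H$ is the number of automorphisms of $H$, multiplied by $\gamma$ for each internal sample and by $\delta$ for each internal coordinate. To a bundle $H$ assign the variable $h_H$, defined as the Wick product of the Gaussians of its strands times the label of $uv$, if present. The $h_H$ span a dense subspace of the $L^2$ space generated by all these variables. The mean-zero part of this space is
\[
\mathcal H=\R\alpha\oplus\cG\oplus\cN,
\]
where $\cG$ and $\cN$ are the closed spans of the strands and of the cores.

\begin{lemma}\label{Lmom}
For bundles $H$, the joint moments of the $\Theta_H[k,i]$ converge to those of the $h_H$. Joint moments at $(k,i)$ and $(k',i')$ factor in the limit if $k\ne k'$ and $i\ne i'$.
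\end{lemma}
\begin{proof}
The factors from the edge $uv$ are independent of the rest. Expand a product of diagrams with $n$ internal vertices in total. A term has mean zero if some non-root index is used only once. Terms with fewer than $n/2$ distinct non-root indices contribute $O(K^{-1/2})$ in total. So we may assume that each internal vertex shares its index with exactly one other internal vertex, which lies in a different diagram. By orthonormality, the edges and labels at these two vertices must match. By connectedness, whole strands are then matched in isomorphic pairs with the same root indices. Summing over these pairings gives Wick's formula for Wick products.
\end{proof}

For a finite linear combination $h'$ of the $h_H$, let $\Theta_{h'}$ be the same combination of the $\Theta_H$. For a sequence of random $K\times N$ matrices, write $A\sim h$ if for every $\varepsilon>0$ there is such an $h'$ with $\|h-h'\|\le\varepsilon$ and $\|A-\Theta_{h'}\|_F\le\varepsilon K$ w.h.p. This relation has three properties.

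First, Lemma \ref{Lmom} and Chebyshev's inequality give $\langle A,A'\rangle/(KN)\to\E hh'$ whenever $A\sim h$ and $A'\sim h'$. Second, every $h\in L^2$ has a representative, by a diagonal argument.

Third, let $F(\alpha,\xi,y)$ be uniformly Lipschitz in $y$, with $F(\alpha,\xi,0)\in L^2$. Then $A\sim h$ implies $F(X,\boldsymbol\xi,A)\sim F(\alpha,\xi,h)$, where $F$ acts entrywise. To see this, reduce to a finite combination $h$. By Lemma \ref{Lmom}, the strand entries converge in law to Gaussians, and bundle entries differ from the corresponding polynomials in them by $o(1)$ in $L^2$. The strand entries are independent of the variable on the root edge, and all moments are bounded. Hence, for each finite combination $h'$, the mean square of an entry of $F(X,\boldsymbol\xi,\Theta_h)-\Theta_{h'}$ tends to $\|F(\alpha,\xi,h)-h'\|^2$.

\begin{lemma}\label{Lmodel}
There is an orthogonal projection $\Pi$ on $\mathcal H$ such that $A\sim h$ implies $PAQ\sim\Pi h$. For $h\in\cN$,
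\[
(\Pi-\rho)h\in\cG,\qquad\|(\Pi-\rho)h\|^2=\rho(1-\rho)\|h\|^2 .
\]
Moreover $Y\sim\omega\alpha+y_0$, where $y_0\in\cG$, $\Pi\alpha=\Pi y_0=0$, and $v_0:=\|y_0\|^2=\omega^2(1+\kappa^2-\rho)/\rho$.
\end{lemma}
\begin{proof}
Let $H$ be a nonempty bundle, possibly with tails of any lengths. Let $E$ be one of $X,X^T,G,G^T$, with rows indexed by the type of $v$, and let $n_v$ be its number of rows. Let $H^+$ be $H$ extended at $v$ by the corresponding linear edge. If $v$ is a leaf attached by such an edge, let $H^-$ be $H$ with this leaf removed. Otherwise the term $H^-$ below is absent. The one-vertex diagram stands for $\sqrt K\,\Id$. We claim that, in Frobenius norm,
\begin{equation}\label{mult}
K^{-1/2}\Theta_HE=\Theta_{H^+}+\frac{n_v}K\,\Theta_{H^-}+O_{\PP}(\sqrt K).
\end{equation}
Terms in which the new column index is not used in $H$ give $\Theta_{H^+}$. Suppose that it is the index of an internal vertex $w$. Then $w$ becomes a root and $v$ becomes internal. Expand the product on the edge $vw$ in the polynomial basis. Each resulting diagram carries a spare factor $K^{-1/2}$, so it belongs to the error unless $v$ becomes isolated. That happens only in the leaf case, where the sum over $v$ gives the second term. Suppose finally that the new index is that of $u$. This affects only diagonal entries, and these are $O(1)$ in $L^2$ unless $H$ is the single linear edge. That case gives the one-vertex diagram. This proves (\ref{mult}). Left multiplication is symmetric.

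Let $\pi_1,\pi_2$ be polynomials, and consider $\pi_1(G^TG/K)\,\Theta_H\,\pi_2(X^TX/K)$. Since $K^{-1/2}E$ is bounded, (\ref{mult}) may be iterated. Neither root of a core is a linear leaf. So for a core $H$, the result represents a multiple of $h_H$ plus an element of $\cG$, and the multiple does not depend on $H$. For the linear edge it represents an element of $\R\alpha\oplus\cG$. For a strand only the tail lengths change.

By the spectral bounds on $X$ and $G$, the projections $P$ and $Q$ are approximated in operator norm by such polynomials. As inner products converge, $A\mapsto PAQ$ induces an orthogonal projection $\Pi$. There is a constant $\rho_0$ with $(\Pi-\rho_0)\cN\subset\cG$. Testing on the core $\xi$ gives $\rho_0=\lim\tr P\,\tr Q/(KN)=\rho$. The norm identity follows from $\|\Pi h\|^2=\langle\Pi h,h\rangle=\rho\|h\|^2$.

Polynomial approximation of $\tM$ and of $N(XX^T)^{-1}$ shows that $Y$ represents an element of $\R\alpha\oplus\cG$. Since $XQ=YQ=0$, both of its components lie in $\ker\Pi$. We have $\langle Y,X\rangle/(KN)=\tr(\tM\Gamma)/(KN)\to\omega$. Finally, rotational invariance of $\tM$ and the Marchenko--Pastur law give
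\[
\frac{\|Y\|_F^2}{KN}=\omega^2\,\frac{\tr\tM^2}K\cdot\frac{N\tr(XX^T)^{-1}}K+o(1)\to\omega^2\,\frac{1+\kappa^2}\delta\cdot\frac\gamma{\gamma-1}.\qedhere
\]
\end{proof}

\subsection{Fixed points and the proof of Theorem \ref{T2}(2)}

\begin{lemma}\label{Lfix}
Let $(\Pi',\rho')$ be $(\Pi,\rho)$ or $(\Id-\Pi,1-\rho)$. Let $F(\alpha,g)\in L^2$ have mean zero and be Lipschitz in $g$, with $\partial_gF\in\{0,t\}$ for some $t>0$. Put $r=\PP(\partial_gF=t)$, $s=tr$ and $b=\E\alpha F$. Suppose that
\[
r>1-\rho',\qquad \rho'\lambda^2v_0=s^2-(1-\rho')(\E F^2-b^2).
\]
Then $F(\alpha,g)=b\alpha+\lambda y_0+\Pi'h$ for some standard Gaussian $g\in\cG$ and some $h\in\cN$.
\end{lemma}
\begin{proof}
For $y\in\cG$ with $\|y\|=s$, put $h(y)=(F(\alpha,y/s)-b\alpha-y)/\rho'$. Gaussian integration by parts gives $h(y)\in\cN$ and $\rho'^2\|h(y)\|^2=\E F^2-b^2-s^2$. Consider the map
\[
y\mapsto\lambda y_0+(\Pi'-\rho')h(y).
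\]
Its two terms are orthogonal elements of $\cG$. By Lemma \ref{Lmodel} and the hypothesis, it sends the sphere of radius $s$ to itself.

For jointly Gaussian standard $g,g'$, the Hermite expansion gives $\E(\phi(g)-\phi(g'))^2\le\E\phi'(g)^2\,\E(g-g')^2$. Apply this to $\phi=F(\alpha,\cdot)-s\,\cdot$. The squared Lipschitz constant of the map is at most $\frac{1-\rho'}{\rho'}\cdot\frac{1-r}r<1$. Its fixed point gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(2)]
For $\tau>0$, let $F=g-\tau\sgn\alpha$ if $\alpha\neq0$, and $F=\sgn(g)(|g|-\tau)_+$ otherwise. Then $t=1$, $r=s=p+q\,\PP(|g|>\tau)$ and $b=-\tau\omega$. Direct integration gives
\[
\ell:=\E[F\sgn\alpha]+\E[|F|;\alpha=0]=2q\varphi(\tau)-\tau s,\qquad\E F^2=s-\tau\ell .
\]
The quantity $(1-\rho)\ell/\tau$ tends to $\infty$ as $\tau\to0$, and to $\Psi(p,\rho)<\omega^2\kappa^2$ as $\tau\to\tau_\rho$. Choose $\tau<\tau_\rho$ at which it equals $\omega^2\kappa^2$. Then $s>\rho$, and
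\[
B:=\ell+\tau\omega^2=\rho\tau v_0/(1-\rho)>0.
\]
Define $\lambda>0$ by $(1-\rho)\lambda^2v_0=s(s-\rho)+\rho\tau B$. It follows that $\lambda v_0>B$.

Lemma \ref{Lfix} applies with $\Pi'=\Id-\Pi$. It gives $w=F(\alpha,g)=b\alpha+\lambda y_0+(\Id-\Pi)h\in\ker\Pi$. Take $A\sim w$ and put $W=A-PAQ$. Then $W\in\cW$, $W\sim w$, and
\[
f(W)/(KN)\to\ell-\omega b-\lambda v_0=B-\lambda v_0<0 .
\]
Apply Lemma \ref{Lopt}.
\end{proof}

\begin{lemma}\label{Lcert}
If $\Psi(p,\rho)>\omega^2\kappa^2$, there are a fixed $a<1$ and matrices $Z\in\cF_a$ such that all rows of $(Z-Y)(\Id-Q)$ and all columns of $(\Id-P)(Z-Y)$ have norm $o(\sqrt K)$, uniformly.
\end{lemma}
\begin{proof}
By Lemma \ref{Lpsi}, for $a$ close to $1$ there is $t$ with $\psi_a(t)=\omega^2\kappa^2$ and $r>1-\rho$. These are the hypotheses of Lemma \ref{Lfix} for $F=\zeta_{t,a}$, $\Pi'=\Pi$, $b=\omega$ and $\lambda=1$. Hence $Y+PAQ\sim\zeta_{t,a}(\alpha,g)$ for suitable matrices $A$. The entrywise projection $Z^0$ of $Y+PAQ$ onto $\cF_a$ represents the same variable, so the two differ by $o(K)$ in Frobenius norm. Thus $Z^0$ has the required property outside $o(K)$ exceptional rows and columns.

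The best residual attainable in row $k$ alone is comparable to $\sqrt K\,u_k(\omega\tM[-k,k],a)$, up to a uniform error $o(\sqrt K)$. By Lemma \ref{Lrow}, applied conditionally on $\tD$, these values of $u_k$ all agree up to $o(1)$. Most of them are $o(1)$, so all are.

The best residual attainable in column $i$ alone is the distance from the set of admissible columns to the uniformly random range of $P$. Given $X$, it is an $O(\sqrt K)$-Lipschitz function of a Haar rotation. Its median depends only on $|S_i|$, and changes by $O(\sqrt n)$ if $|S_i|$ changes by $n$. By concentration these distances all agree up to $o(\sqrt K)$. So all are $o(\sqrt K)$.

Replace the exceptional rows of $Z^0$ by optimal rows, and then the exceptional columns by optimal columns. Each row and each column now differs in $o(K)$ bounded entries from one with residual $o(\sqrt K)$.
\end{proof}

\begin{lemma}\label{Lbulk}
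Let $\rho>p$. For each $\theta>0$, w.h.p.\ the map $W\mapsto PWQ$, restricted to matrices supported on $\Omega$, has at most $C\theta K^2$ singular values below $\sqrt\theta$. The constant $C$ does not depend on $\theta$.
\end{lemma}
\begin{proof}
For $y\in\cG$, let $\rho h(y)$ equal $\xi-y$ if $\alpha\neq0$, and $py/q$ otherwise. Then $h(y)\in\cN$. The map $y\mapsto(\Pi-\rho)h(y)$ has squared Lipschitz constant $p(1-\rho)/(q\rho)<1$. At its fixed point, $\Pi h=\xi$ on $\{\alpha\ne0\}$. So there are matrices $A=PAQ$ with $\|A\|_F\le CK$ and $\|(A-\boldsymbol\xi)_\Omega\|_F=o(K)$. The projection of $\boldsymbol\xi$ onto the span of the singular vectors in question therefore has norm at most $CK\sqrt\theta+o(K)$. This span is independent of $\boldsymbol\xi$, so its dimension is at most $C\theta K^2$.
\end{proof}

\subsection{A restricted isometry property for sparse matrices}

Put $\hat G=G/\sqrt d$. Call a matrix \emph{$\theta$-thin} if each row and each column has at most $\theta K$ nonzero entries.

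\begin{lemma}\label{Lrip}
For each $\varepsilon>0$ there is $\theta>0$ with the following property. Given a fixed family of at most $e^{\theta K}$ orthogonal projections $Q'$ of $\R^N$, w.h.p.
\[
\big|\,\|\hat GAQ'\|_F^2-\|AQ'\|_F^2\,\big|\le\varepsilon\|A\|_F^2
\]
for all $Q'$ in the family and all $\theta$-thin $A$.
\end{lemma}

We use Talagrand's theorem on $2$-convex bodies \cite[Section 4.1]{Tal}. Let $\mathcal T$ be the unit ball of a norm satisfying $\|(x+y)/2\|\le1-c\|x-y\|^2$ on $\mathcal T$. Suppose that in a second norm the covering numbers satisfy $\log N(\mathcal T,u)\le L/u^2$ for all $u>0$. Then there are nested partitions of $\mathcal T$, the $n$-th having at most $2^{2^n}$ cells, such that
\begin{equation}\label{tal}
\sup_{A\in\mathcal T}\sum_{n\ge0}2^n\Delta_n(A)^2\le CL .
\end{equation}
Here $\Delta_n(A)$ is the diameter, in the second norm, of the level-$n$ cell containing $A$, and $C$ depends only on $c$.

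\begin{proof}
Let $\mathcal T$ be the unit ball of the norm whose square is
\[
\|A\|_F^2+(\theta K)^{-1/3}\Big(\sum_k\|A[k,]\|_{3/2}^2+\sum_i\|A[,i]\|_{3/2}^2\Big).
\]
This norm is $2$-convex with an absolute constant, because $l_{3/2}$ is \cite{BCL}. Every $\theta$-thin matrix of Frobenius norm one lies in $\sqrt3\,\mathcal T$.

\emph{Covering numbers.} Fix a small $\eta>0$. We show that in operator norm $\log N(\mathcal T,3u)\le C\eta^2K/u^2$ if $\theta$ is small enough. We may assume $u\le1$. By the dual Sudakov inequality \cite{LT}, a Frobenius ball of radius $C\eta$ is covered by $\exp(C\eta^2K/u^2)$ operator norm balls of radius $u$. So Frobenius errors of size $C\eta$ are affordable.

Keep the entries of $A\in\mathcal T$ that are among the $\sqrt\theta K$ largest of both their row and their column. The Frobenius error is at most $C\theta^{1/12}$, so we may assume that $A$ is $\sqrt\theta$-thin. For small $\theta$, these matrices have a Frobenius $\eta$-net of size $\exp(\eta^9K^2)$. This settles the case $u^{-2}>\eta^7K$.

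Otherwise, let $A_u=AVV^T$ be the part of $A$ with singular values above $u$. Here $V$ has at most $u^{-2}$ orthonormal columns. Let $\mathcal S$ be a symmetric union of $\frac12$-nets of the unit spheres of all coordinate subspaces of dimension $\lceil\sqrt\theta K\rceil$. For small $\theta$ we have $\log|\mathcal S|\le\eta^4K$. The matrix $AV=\sum_iA[,i]V[i,]$ lies in $2/u$ times the convex hull of $\{xw^T:x\in\mathcal S,\ \|w\|=1\}$. Sample $m=\lceil4/(u\eta)^2\rceil$ terms of this convex combination, as in Maurey's method. This shows that $A_u$ is within $\eta$, in Frobenius norm, of its projection onto the span of $m$ elements of $\mathcal S$. The same holds for the rows. So $A_u$ is within $2\eta$ of the unit ball of one of $\exp(Cm\eta^4K)$ fixed spaces of dimension at most $m^2$. Taking $\eta$-nets of these balls gives logarithmic size
\[
Cm\eta^4K+m^2\log(3/\eta)\le C\eta^2K/u^2 .
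\]
Thus (\ref{tal}) holds with $L=C\eta^2K$.

\emph{Chaining.} Fix a point in each cell. For $A\in\mathcal T$ and $l\ge0$, let $n_l$ be the first $n$ with $\Delta_n(A)\le2^{-l}$. By (\ref{tal}), $\sum_l4^{-l}2^{n_l}\le C\eta^2K$. Let $A_l$ be the fixed point of that cell, with its singular values at most $2^{1-l}$ deleted. Then $A_0=0$ and $\|A-A_l\|\le3\cdot2^{-l}$. The rank of $A_l$ is at most the number $r_l$ of singular values of $A$ above $2^{-l}$. The numbers $a_l=4^{-l}r_l$ have sum at most $2$.

Put $B_l=A_l-A_{l-1}$. We must bound $\sum_{l,m}\beta_{lm}$, where
\[
\beta_{lm}=\beta_{ml}=\tr\big((\hat G^T\hat G-\Id)B_mQ'B_l^T\big).
\]
For $l\le m$, the matrix $H=B_mQ'B_l^T$ has rank at most $2r_l$ and norm at most $C2^{-l-m}$. Hence $|\beta_{lm}|\le Ca_l2^{l-m}$.

For fixed $H$, Bernstein's inequality bounds $|\beta_{lm}|$ by $C(\|H\|_F\sqrt{x/K}+\|H\|x/K)$ with probability at least $1-2e^{-x}$. The matrix $H$ is determined by $l$, $m$, $Q'$ and the cell at level $n_m$. So w.h.p.\ the bound holds in all cases with $x=x_m:=C(2^{n_m}+m)+2\theta K$. The numbers $b_m=4^{-m}x_m/K$ have sum at most $C\eta^2$, and
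\[
|\beta_{lm}|\le C\big(\sqrt{a_lb_m}+2^{m-l}b_m\big).
\]
Use this bound when $m-l\le j$, and the previous one otherwise. The total is at most $C(2^{-j}+j\eta+2^j\eta^2)$. Choose $j$ large and then $\eta$ small.
\end{proof}

\subsection{A null space inequality}

In this section we assume $1-\rho<q^2$. This implies $\delta>\rho>p$ and $q^2\gamma>1$, so (a)--(d) all hold.

\begin{lemma}\label{Lstruct}
For each $\eta>0$ there is $\theta>0$ such that the following holds w.h.p. Suppose that $W\in\cW$ satisfies
\begin{equation}\label{near}
\|W\|_F\le1,\qquad\|W_{(\Omega\cup\Sigma)^c}\|_F\le\theta\quad\text{for some set $\Sigma$ with }|\Sigma|\le\theta K^2 .
\end{equation}
Then $\|(W-\Lambda X)[J^c,I^c]\|_F\le\eta$ for some $\Lambda$ and some sets with $|J|,|I|\le\eta K$.
\end{lemma}
\begin{proof}
\emph{Step 1. For any $\varepsilon>0$ and small enough $\theta$, the matrix $WQ$ is within $\varepsilon$ of a matrix of rank at most $\varepsilon K$.} All distances between matrices in this proof are Frobenius distances.

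Split the rows of $G$ into blocks $G_1$ and $G_2$. Give $G_1$ a total of $\lfloor\delta_1K\rfloor$ rows, where $\delta_1<\delta$ and $\delta_1(1-1/\gamma)>p$. Let $\mathcal K$ be the set of $W$ that satisfy (\ref{near}) and $G_1WQ=0$. Apply Lemma \ref{Lbulk} to $G_1$. Enlarging $\Omega$ by $\Sigma$ adds at most $|\Sigma|$ small singular values. So for each $\Sigma$, the corresponding $W$ lie within $2\sqrt\theta$ of a subspace of dimension $C\theta K^2$. For fixed $t$, the set $\mathcal K$ therefore has a $t$-net of size $\exp(o_\theta(1)K^2)$. This net is independent of $G_2$.

Let $W_0$ be a net point for which $W_0Q$ is farther than $\varepsilon/2$ from rank $\varepsilon K$. Its squared singular values beyond the first $\varepsilon K$ are at most $1/(\varepsilon K)$, and their sum is at least $\varepsilon^2/4$. The lower tail bound for weighted sums of $\chi^2$ variables gives $\|G_2W_0Q\|_F\ge c\varepsilon\sqrt K$, except with probability $\exp(-c\varepsilon^3K^2)$. Take $t$ to be a small multiple of $\varepsilon$, and take a union bound over the net. Since $G_2WQ=0$ for $W\in\cW$, the claim follows.

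\emph{Step 2. For any $\eta_1>0$ and small enough $\theta$, there is $\Lambda$ with $\|\Lambda X\|_F\le C$ such that $W-\Lambda X$ is within $\eta_1$ of a matrix with at most $C\eta_1K^2$ nonzero entries.}

We may assume $\eta_1\le\theta_0$. For $v\in\R^N$, let $\sigma(v)$ be its distance to the vectors with at most $\eta_1K$ nonzero entries. Let $e(v,S)$ be the minimum of $\|v_{(S\cup T)^c}\|$ over $|T|\le q\eta_1K/4$. Let $S$ be a Bernoulli($p$) set and let $v$ be fixed. With probability $1-e^{-c_1K}$, for every $n\ge\eta_1K$ at least $qn/2$ of the $n$ largest entries of $v$ lie outside $S$. Summation by parts then gives
\begin{equation}\label{fixedv}
e(v,S)\ge\tfrac12\sqrt q\,\sigma(v).
\end{equation}

Fix $x\in\R^N$ and a set $J$ of rows, and condition on a value of $X[J^c,]$ that satisfies (d). Call $S$ \emph{bad for $x$} if $\sigma(v)>C_1e(v,S)$ for some $v\in x+\operatorname{rowspace}X[J^c,]$. We claim that $\PP(S\text{ is bad})\le e^{-c_2K}$ for a large constant $C_1$, with $c_2=c_2(\eta_1)>0$.

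Choose one witness for each bad set. Suppose that two independent sets $S,S'$ are bad, with witnesses $v,v'$, and that the event in (d) holds. Then
\[
\|v-v'\|\le C\big(e(v,S)+e(v',S')\big)\le\frac C{C_1}\big(\sigma(v)+\sigma(v')\big).
\]
For large $C_1$ this gives $\sigma(v')\le2\sigma(v)$, and hence $e(v,S')\le C\sigma(v)/C_1$. So (\ref{fixedv}) fails for $(v,S')$, although $v$ is independent of $S'$. Therefore $\PP(S\text{ is bad})^2\le e^{-cK}+e^{-c_1K}$, as claimed.

Fix a large integer $m$. Let $\mathcal L$ be an $\varepsilon$-net of the matrices of rank at most $\varepsilon K$ in the unit ball. It can be taken of size $(C/\varepsilon)^{C\varepsilon K^2}$. The sets $\Omega_k$ for $k\in J$ are independent of each other and of $X[J^c,]$. So for $L\in\mathcal L$, the probability that $\Omega_k$ is bad for $L[k,]$ for more than $\eta_1K/m$ rows $k\in J$ is at most $2^K\exp(-c_2\eta_1K^2/m)$. For small $\varepsilon$, w.h.p.\ this happens for no pair $(J,L)$.

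Now write $W=BX+WQ$, where $\|B\|_F\le C/\sqrt K$. By Step 1, some $L\in\mathcal L$ is within $2\varepsilon$ of $WQ$. Let $\Lambda$ be the diagonal of $B$. Partition the rows into $m$ classes, and let $B'$ consist of the off-diagonal entries of $B$ within classes. Averaging over random partitions gives one with $\|B'\|_F^2\le\|B\|_F^2/m$. Put $V=(B-\Lambda-B')X+L$. Then
\[
\|W-\Lambda X-V\|_F\le2\varepsilon+C/\sqrt m,
\]
and $V[k,]\in L[k,]+\operatorname{rowspace}X[J^c,]$ whenever $k$ lies in the class $J$. At most $\eta_1K$ rows are bad. For small $\theta$, at most $\eta_1K$ rows contain more than $q\eta_1K/4$ positions of $\Sigma$. Summing over the remaining rows,
\[
\sum_k\sigma(V[k,])^2\le C_1^2\|V_{(\Omega\cup\Sigma)^c}\|_F^2\le C_1^2\big(\theta+2\varepsilon+C/\sqrt m\big)^2 .
\]
Choosing $m$, then $\varepsilon$, then $\theta$ proves Step 2.

\emph{Step 3. Conclusion.} Let $A$ be the sparse matrix from Step 2. Let $J$ and $I$ be its rows and columns with more than $\sqrt{\eta_1}K$ nonzero entries, so that $|J|,|I|\le C\sqrt{\eta_1}K$. Write $A=A_1+A_2+A_3$. Here $A_1$ is the part in the columns $I$, $A_2$ is the remaining part in the rows $J$, and $A_3$ is $\sqrt{\eta_1}$-thin.

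Let $Q_I$ project onto $\{v\in\ker X:v_I=0\}$. We have $G(W-\Lambda X)Q_I=0$ and $A_1Q_I=0$. Hence $\|\hat G(A_2+A_3)Q_I\|_F\le C\eta_1$. Taking the inner product with $\hat GA_3Q_I$ gives
\[
\|\hat GA_3Q_I\|_F^2\le C\eta_1+|\langle\hat GA_2Q_I,\hat GA_3\rangle| .
\]
Corresponding columns of $A_2Q_I$ and $A_3$ have disjoint supports of size at most $C\sqrt{\eta_1}K$. By the usual restricted isometry property of $\hat G$ \cite{CT}, the right side tends to zero with $\eta_1$. Apply Lemma \ref{Lrip} to the family of all such $Q_I$, conditionally on $X$. It shows that $\|A_3Q_I\|_F$ also tends to zero with $\eta_1$.

Finally, let $v$ vanish on $I$, with $|I\cup\operatorname{supp}v|\le\theta_0K$. Off $I$ we have $v=vQ_I+x$ for some $x$ in the row space of $X$. Off $I\cup\operatorname{supp}v$ this reads $x=-vQ_I$. By (a), $\|x\|\le C\|vQ_I\|$, and so
\begin{equation}\label{Qsparse}
\|v\|\le C\|vQ_I\| .
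\end{equation}
Applied to the rows of $A_3$, this shows that $\|A_3\|_F+\eta_1\le\eta$ for small $\eta_1$.
\end{proof}

\begin{lemma}\label{Lnsp}
W.h.p.\ every $W\in\cW$ can be written as $\Lambda X+W^r+W^c$, where $W^rQ=0$, $PW^c=0$ and
\[
\sqrt K\Big(\sum_k\|W^r[k,]\|+\sum_i\|W^c[,i]\|\Big)\le C\|W_{\Omega^c}\|_1 .
\]
\end{lemma}
\begin{proof}
Fix a small $\eta$, let $\theta$ be given by Lemma \ref{Lstruct}, and let $\beta$ be much smaller than both. Put $\nu=\|W_{\Omega^c}\|_1$ and $\nu'=\nu/(\beta K)$. Let $J_0$ and $I_0$ be the rows and columns of $W_{\Omega^c}$ with $l_1$ norm above $\nu'$. Each set has at most $\beta K$ elements. Let $\Sigma_0$ consist of the positions in $(J_0^c\times I_0^c)\setminus\Omega$ where $|W|>\nu/(\beta K)^2$. It has at most $\beta K$ positions in each row and column. On $(J_0^c\times I_0^c)\setminus(\Omega\cup\Sigma_0)$, the Frobenius norm of $W$ is at most $\nu'$.

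Let $\mathcal V\subset\cW$ be the space of all sums $\Lambda X+V^r+V^c$ in which $V^r$ is supported on the rows $J_0$, $V^c$ is supported on the columns $I_0$, and $V^rQ=PV^c=0$. Let $W'$ be the component of $W$ orthogonal to $\mathcal V$, and put $\sigma=\|W'\|_F$. We claim that $\sigma\le C\nu/K$.

This is clear if $\theta\sigma\le\nu'$. Otherwise $W'/\sigma$ satisfies (\ref{near}), with $\Sigma$ made of $\Sigma_0$, the rows $J_0$ and the columns $I_0$. So some $U=W'-\Lambda X$ has $\|U[J^c,I^c]\|_F\le\eta\sigma$, where $J\supset J_0$ and $I\supset I_0$ have at most $2\eta K$ elements. Define
\[
R=\Id[,J]\,P[J,J]^{-1}P[J,],\qquad R'=Q[,I]\,Q[I,I]^{-1}\Id[I,].
\]
Their norms are bounded independently of $\eta$, by (c) and by (\ref{Qsparse}) with the empty set. Since $PUQ=0$, we have $RUR'=0$. Therefore
\[
U=RU+UR'+U^0,\qquad U^0=(\Id-R)U(\Id-R').
\]
The matrix $U^0$ depends only on $U[J^c,I^c]$, so $\|U^0\|_F\le C\eta\sigma$. The matrix $RU$ is supported on the rows $J$ and satisfies $RUQ=0$. The matrix $UR'$ is supported on the columns $I$ and satisfies $PUR'=0$.

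For $k\in J\setminus J_0$, row $k$ of $RU$ agrees with $W-U^0$ outside $\Omega_k$, $I$ and $\Sigma_0$. By (b), after subtracting multiples of $X[k,]$, these rows have total Frobenius norm at most $C(\nu'+\eta\sigma)$. By (c), the same bound holds for the columns $I\setminus I_0$ of $UR'$. The remaining parts of $RU$ and $UR'$ lie in $\mathcal V$. Hence
\[
\sigma=\operatorname{dist}(U,\mathcal V)\le C(\nu'+\eta\sigma),
\]
with $C$ independent of $\eta$. For small $\eta$ this proves the claim.

Thus $W=\Lambda X+V^r+V^c+W'$, with $\|W'\|_1\le CK\|W'\|_F\le C\nu$. By changing $\Lambda$, we may assume that each $V^r[k,]$ lies in the row space of $X[-k,]$. Outside $\Omega$ and the columns $I_0$ we have $V^r=W-W'$. The $l_1$ form of (b) gives $\sqrt K\sum_k\|V^r[k,]\|\le C\nu$. The $l_1$ form of (c) gives the corresponding bound for $V^c$. Take $W^r=V^r+W'(\Id-Q)$ and $W^c=V^c+W'Q$, and bound the terms in $W'$ by Cauchy--Schwarz.
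\end{proof}

\subsection{Proofs of Theorem \ref{T2}(1) and Corollary \ref{C1}}

\begin{proof}[Proof of Theorem \ref{T2}(1)]
Lemma \ref{Lpsi} gives $1-\rho<q^2$, so Lemma \ref{Lnsp} applies. Decompose $W\in\cW$ as in that lemma, and take $Z$ from Lemma \ref{Lcert}. Then
\[
\langle Z-Y,W^r+W^c\rangle=\langle(Z-Y)(\Id-Q),W^r\rangle+\langle(\Id-P)(Z-Y),W^c\rangle=o(1)\|W_{\Omega^c}\|_1,
\]
uniformly in $W$. The same holds for $\langle(\Xi-\Id)Z,W^r+W^c\rangle$, because the entries of $(\Xi-\Id)Z$ are $o(1)$. By (\ref{slack}),
\[
f(W)=f(W^r+W^c)\ge(1-a-o(1))\|W_{\Omega^c}\|_1 .
\]
By Lemma \ref{Lnsp}, the right side is positive unless $W=\Lambda X$. Lemma \ref{Lopt} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Add independent samples until their ratio $\gamma'$ satisfies $\Psi(p,\delta(1-1/\gamma'))>0$. Apply Lemma \ref{Lcert} to a tight frame with the same row space as $\tD$. It gives $Z\in\cF_a$ whose columns are all within $o(\sqrt K)$ of that row space. For nonzero $y\in\ker\tD$, the $l_1$ form of (c) gives
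\[
\|X[,i]+\Xi y\|_1-\|X[,i]\|_1\ge\langle Z[,i],\Xi y\rangle+(1-a)\|\Xi y_{S_i^c}\|_1>0 .
\]
Since $\ker D_0=\Xi\ker\tD$, basis pursuit recovers $X$, and $NL_N(D_0)=\|X\|_1$. By Theorem \ref{T2}(2), dictionaries arbitrarily close to $D_0$ have a smaller value of $L_N$.
\end{proof}

\end{document}
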